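\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\bfX}{\mathbf{X}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\vol}{\operatorname{vol}}

\title{A Bijective Proof of the Finite-Sample Bound\\ for the Bayesian Bootstrap CDF}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Bayesian bootstrap is a standard way to express uncertainty about an unknown cumulative distribution function (CDF). Kim, Oh, Ko, Park and Lee gave a finite-sample tail bound for the uniform distance between an adjusted Bayesian bootstrap CDF and the true CDF. However, their proof depends on a much harder result, the Dvoretzky--Kiefer--Wolfowitz inequality with Massart's sharp constant, which it applies twice.

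We give a proof that needs no concentration inequality. A single rearrangement of coordinates shows that each one-sided error of the Bayesian bootstrap CDF exceeds $\epsilon\in[0,1)$ with probability exactly $(1-\epsilon)^n(1+\epsilon)^{n-1}$. The bound follows at once, with half the leading constant and more than twice the exponent.

As in the original proof, probability is taken over both the data and the weights. The original statement is written conditionally on the data. We show that it cannot hold almost surely in that form, and that it does hold outside a set of samples of exponentially small probability.
\end{abstract}

\section{Introduction}
Many statistical procedures start from an estimate of a distribution function, and their reliability depends on its error over the whole real line. The Bayesian bootstrap of \cite{rubin} describes the uncertainty of such an estimate by giving the observations random Dirichlet weights. Its large-sample theory was developed by \cite{lo}, and \cite{ray} obtained explicit inequalities for its coupling with a Brownian bridge.

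\cite{kim} used the Bayesian bootstrap for the marginal distributions in a Gaussian copula model for missing data. Their main theoretical result, Theorem~3.3 of that paper, concerns a sample of size $n\ge2$ from a continuous CDF $F$. It bounds the probability that the adjusted Bayesian bootstrap CDF is at uniform distance more than $\delta$ from $F$ by
\begin{equation}\label{eq:kim}
b_n(\delta)=4\exp\Big(-\frac{n-1}{2}\Big(\delta-\frac{2n}{n^2-1}\Big)^2\Big),
\qquad \delta>\frac{2n}{n^2-1}.
\end{equation}
Their proof expresses the error through two independent ordered uniform samples. Each sample is compared with a regular grid by the Dvoretzky--Kiefer--Wolfowitz (DKW) inequality \citep{dkw}, and the two grids are then compared with each other.

Most of the work in that argument lies in the sharp form of the DKW inequality, due to \cite{massart}, which supplies the constants in \eqref{eq:kim}. \cite{reeve} found a much shorter proof of Massart's inequality, and combining it with the argument of \cite{kim} gives the simplest earlier route to \eqref{eq:kim} that we know. This route still requires a reverse martingale, Doob's maximal inequality, a minimax lemma and a lower bound for the Kullback--Leibler divergence.

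Crossing probabilities for two random paths can sometimes be computed exactly. \cite{gk} found the null law of the two-sample Kolmogorov--Smirnov statistic for equal sample sizes by reflection. \cite{km} computed non-coincidence probabilities of Markov processes, the underlying idea being to exchange two paths after their first meeting. Formulas of this kind for random walks with exponential steps, whose bridges are ordered uniform samples, appear in \cite{df}.

In this paper, we apply the Karlin--McGregor exchange directly to the two uniform samples. It maps the event of a large one-sided error onto a product of two simplices, whose volume can be read off. This one step replaces the grids, both uses of the DKW inequality, and the proof of that inequality. The exchange is classical, and the reduction to two uniform samples is the one used by \cite{kim}. Our contribution is to combine them. We have not seen the resulting formula stated for the Bayesian bootstrap, but we claim no priority for it as an identity about order statistics.

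Section~\ref{sec:pre} sets up the notation and the reduction to order statistics. Section~\ref{sec:main} states the results and explains the role of conditioning on the data. Section~\ref{sec:con} contains closing remarks, and the proofs are in the Appendix.

\section{Preliminaries}\label{sec:pre}
\subsection{Notation}
Throughout, $n\ge2$, and $\bfX=(X_1,\ldots,X_n)$ is an i.i.d.\ sample from a continuous CDF $F$. Almost surely there are no ties, and we write the ordered sample as $X_{(1)}<\cdots<X_{(n)}$. The weight vector $w\sim\mathrm{Dir}(1,\ldots,1)$ is uniform on the probability simplex in $\bbR^n$ and independent of $\bfX$. The symbols $\bbP$ and $\bbE$ refer to the joint law of $(\bfX,w)$. The posterior probability $\pi(\cdot\mid\bfX)$ is taken over $w$ alone, so that $\bbE[\pi(\cdot\mid\bfX)]=\bbP(\cdot)$.

For $a<b$, let
$$S_m(a,b)=\{x\in\bbR^m: a<x_1<\cdots<x_m<b\}.$$
This simplex has volume $(b-a)^m/m!$.

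\subsection{Bayesian Bootstrap}\label{sub:bb}
The Bayesian bootstrap CDF and its adjusted version are
$$F^{BB}(t)=\sum_{i=1}^n w_iI(X_i\le t),\qquad \tilde F^{BB}(t)=\frac{n}{n+1}F^{BB}(t).$$
We measure their errors by
$$D^{\pm}=\sup_{t\in\bbR}\,\pm\big(F^{BB}(t)-F(t)\big),\qquad
\tilde D=\sup_{t\in\bbR}\big|\tilde F^{BB}(t)-F(t)\big|,$$
and we put $D=\max(D^+,D^-)$.

Let $U_k=F(X_{(k)})$ and $V_k=F^{BB}(X_{(k)})$, so that $V_n=1$, and set $V_0=0$. Since $F$ is continuous, $U=(U_1,\ldots,U_n)$ is uniform on $S_n(0,1)$. The weights are exchangeable, so after being listed in the order of the observations they are still uniform on the probability simplex and independent of $\bfX$. Taking partial sums is a linear bijection. Hence $V=(V_1,\ldots,V_{n-1})$ is uniform on $S_{n-1}(0,1)$ and independent of $U$. This description of the weights goes back to \cite{rubin}.

The function $F^{BB}$ jumps from $V_{k-1}$ to $V_k$ at $X_{(k)}$ and is constant between jumps, while $F$ is continuous and nondecreasing. Therefore
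\begin{equation}\label{eq:max}
D^+=\max_{1\le k\le n}(V_k-U_k),\qquad D^-=\max_{1\le k\le n}(U_k-V_{k-1}).
\end{equation}
The reflection $U_k\mapsto1-U_{n+1-k}$, $V_k\mapsto1-V_{n-k}$ preserves the law of $(U,V)$ and interchanges these two maxima. Thus $D^+$ and $D^-$ have the same distribution.

\section{Convergence Rate of the Bayesian Bootstrap CDF}\label{sec:main}
\subsection{One-Sided Error}
The argument rests on the following identity.

\begin{lemma}\label{lem:exact}
For $0\le\epsilon<1$,
$$\bbP(D^+>\epsilon)=\bbP(D^->\epsilon)=(1-\epsilon)^n(1+\epsilon)^{n-1}.$$
\end{lemma}

To see where the two factors come from, shift $U$ by $\epsilon$. We then have one increasing sequence running from $\epsilon$ to $1+\epsilon$ and another running from $0$ to $1$, and $D^+>\epsilon$ says that the first falls below the second at some index. Exchanging their tails at the first such index gives sequences running from $\epsilon$ to $1$ and from $0$ to $1+\epsilon$. These intervals have lengths $1-\epsilon$ and $1+\epsilon$.

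\subsection{Adjusted Bayesian Bootstrap}

\begin{theorem}[Finite-sample bound]\label{thm:main}
For every $n\ge2$ and $\delta>1/(n+1)$,
$$\bbE\big[\pi(\tilde D>\delta\mid\bfX)\big]=\bbP(\tilde D>\delta)
\le2\exp\Big(-n\Big(\delta-\frac1{n+1}\Big)^2\Big).$$
In particular, $\bbP(\tilde D>\delta)\le b_n(\delta)$ for every $\delta>2n/(n^2-1)$.
\end{theorem}

The second assertion is the inequality established by \cite{kim}, with the same hypotheses and over the same range of $n$ and $\delta$. The first improves its leading constant, its exponent and its shift. For example, when $n=500$, the bound \eqref{eq:kim} falls to $0.01$ at $\delta\approx0.159$, and the new bound does so at $\delta\approx0.105$.

The coefficient $n$ in the exponent cannot be replaced by $cn$ with $c>1$, whatever the leading constant. Indeed, $\tilde D\ge D^-$, and Lemma~\ref{lem:exact} gives $\bbP(D^->x/\sqrt n)\to e^{-x^2}$ for every $x>0$.

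\subsection{Conditioning on the Data}
\cite{kim} write their theorem in the form
\begin{equation}\label{eq:literal}
\pi(\tilde D>\delta\mid\bfX)\le b_n(\delta).
\end{equation}
Their proof applies the DKW inequality to the data as well as to the weights, so the quantity it bounds is the joint probability in Theorem~\ref{thm:main}.

This reading is necessary, because \eqref{eq:literal} is false as an almost sure statement. For $\delta<1$, the event $U_1>\delta$ has probability $(1-\delta)^n>0$. On this event, letting $t\uparrow X_{(1)}$ shows that $\tilde D\ge U_1>\delta$ for every choice of weights, so the left side of \eqref{eq:literal} equals $1$. The right side can be far smaller: $b_{100}(1/2)<10^{-4}$.

Our larger exponent does yield two conditional statements that keep the rate in \eqref{eq:kim}.

\begin{corollary}\label{cor:cond}
Let $n\ge2$.
\begin{enumerate}
\item[(a)] For each $\delta>2n/(n^2-1)$, inequality \eqref{eq:literal} holds outside a set of samples of probability at most
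$$\frac12\exp\Big(-\frac{n+1}{2}\Big(\delta-\frac1{n+1}\Big)^2\Big).$$
\item[(b)] There is a function $K(\bfX)\ge0$ with $\bbE K(\bfX)\le3$ such that, for every sample and all $\delta>1/(n+1)$,
$$\pi(\tilde D>\delta\mid\bfX)\le K(\bfX)\exp\Big(-\frac n2\Big(\delta-\frac1{n+1}\Big)^2\Big).$$
\end{enumerate}
\end{corollary}

By (a) and the Borel--Cantelli lemma, for each fixed $\delta>0$, inequality \eqref{eq:literal} holds almost surely for all sufficiently large $n$. By (b), it holds for every sample and all admissible $\delta$ simultaneously once the constant $4$ is replaced by a factor, depending on the sample, whose mean is at most $3$.

\section{Conclusion}\label{sec:con}
We have derived the finite-sample bound for the adjusted Bayesian bootstrap CDF from one volume-preserving bijection. The proof is self-contained, gives the exact law of each one-sided error of $F^{BB}$, and attains the best constant in the exponent. It works because the transformed data and the cumulative weights are both uniform on simplices. For the same reason, it does not reprove the DKW inequality, and other Dirichlet weights would need a further idea.

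\section{Appendix}
\subsection{Proof of Lemma \ref{lem:exact}}
\begin{proof}
By Subsection~\ref{sub:bb}, it suffices to treat $D^+$. Write points of $\bbR^{2n-1}$ in two blocks, $(u;v)=(u_1,\ldots,u_n;\,v_1,\ldots,v_{n-1})$, with the convention $v_n=1$. Call $k\in\{1,\ldots,n\}$ a \emph{crossing} of $(u;v)$ if $u_k<v_k$. Define
$$A=S_n(\epsilon,1+\epsilon)\times S_{n-1}(0,1),\qquad
B=S_n(\epsilon,1)\times S_{n-1}(0,1+\epsilon),$$
and let $A^*$ be the set of points of $A$ that have a crossing. The point $(U_1+\epsilon,\ldots,U_n+\epsilon;\,V)$ is uniform on $A$, so \eqref{eq:max} gives
$$\bbP(D^+>\epsilon)=\vol(A^*)/\vol(A).$$

Every point of $B$ has a crossing, since $u_n<1=v_n$. For a point of $A^*\cup B$ with first crossing $k$, exchange the tails of the two blocks:
$$T(u;v)=(u_1,\ldots,u_k,\,v_k,\ldots,v_{n-1};\ \ v_1,\ldots,v_{k-1},\,u_{k+1},\ldots,u_n).$$
We check that $T$ maps $A^*$ into $B$, maps $B$ into $A^*$, and preserves the first crossing.
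\begin{itemize}
\item If $k=n$, then $T$ fixes the point. Since $v_{n-1}\le u_{n-1}<u_n<1$, the point lies in both $A^*$ and $B$.
\item If $k<n$, both new blocks are increasing, because $u_k<v_k$ and, when $k>1$, $v_{k-1}\le u_{k-1}<u_{k+1}$. The first block still starts at $u_1>\epsilon$, and all entries are positive. The last entries of the blocks trade places, which interchanges the upper limits $1$ and $1+\epsilon$. Finally, the pairs $(u_j,v_j)$ with $j<k$ are unchanged and the $k$-th pair becomes $(u_k,u_{k+1})$, so the first crossing is still $k$.
\end{itemize}
As $k$ is preserved, a second application of $T$ returns the tails to their places. Hence $T$ is a bijection from $A^*$ onto $B$. On the set of points with a given first crossing, it is a fixed permutation of the coordinates, so it preserves volume. Therefore
\[
\bbP(D^+>\epsilon)=\frac{\vol(B)}{\vol(A)}=(1-\epsilon)^n(1+\epsilon)^{n-1}.\qedhere
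\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}
\begin{proof}
For $0\le\epsilon<1$, Lemma~\ref{lem:exact} gives $\bbP(D>\epsilon)\le2(1-\epsilon^2)^n$. Since also $D\le1$,
\begin{equation}\label{eq:tail}
\bbP(D>\epsilon)\le2e^{-n\epsilon^2}\qquad\text{for all }\epsilon\ge0.
\end{equation}
We have $|\tilde F^{BB}-F^{BB}|\le1/(n+1)$, so $\tilde D\le D+1/(n+1)$. Taking $\epsilon=\delta-1/(n+1)$ in \eqref{eq:tail} proves the first assertion. The second follows because $2\le4$, $n\ge(n-1)/2$ and $1/(n+1)<2n/(n^2-1)$.
\end{proof}

\subsection{Proof of Corollary \ref{cor:cond}}
\begin{proof}
Put $\epsilon=\delta-1/(n+1)$. In (a), we have $b_n(\delta)\ge4e^{-(n-1)\epsilon^2/2}$. Markov's inequality and Theorem~\ref{thm:main} then give
$$\bbP\big(\pi(\tilde D>\delta\mid\bfX)>b_n(\delta)\big)
\le\frac{2e^{-n\epsilon^2}}{4e^{-(n-1)\epsilon^2/2}}=\frac12e^{-(n+1)\epsilon^2/2}.$$

For (b), let $K(\bfX)$ be the mean of $e^{nD^2/2}$ over $w$ with $\bfX$ fixed. By Markov's inequality,
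$$\pi(\tilde D>\delta\mid\bfX)\le\pi(D>\epsilon\mid\bfX)\le K(\bfX)e^{-n\epsilon^2/2},$$
and by \eqref{eq:tail},
\[
\bbE K(\bfX)=1+\int_1^\infty\bbP\big(e^{nD^2/2}>y\big)\,dy\le1+\int_1^\infty\frac{2}{y^2}\,dy=3.\qedhere
\]
\end{proof}

\begin{thebibliography}{99}

\bibitem[Denisov and FitzGerald(2022)]{df}
Denisov, D. and FitzGerald, W. (2022). Ordered exponential random walks. arXiv:2205.02556.

\bibitem[Dvoretzky et~al.(1956)]{dkw}
Dvoretzky, A., Kiefer, J. and Wolfowitz, J. (1956). Asymptotic minimax character of the sample distribution function and of the classical multinomial estimator. \emph{Annals of Mathematical Statistics} 27, 642--669.

\bibitem[Gnedenko and Korolyuk(1951)]{gk}
Gnedenko, B.~V. and Korolyuk, V.~S. (1951). On the maximum discrepancy between two empirical distributions. \emph{Doklady Akademii Nauk SSSR} 80, 525--528.

\bibitem[Karlin and McGregor(1959)]{km}
Karlin, S. and McGregor, J. (1959). Coincidence probabilities. \emph{Pacific Journal of Mathematics} 9, 1141--1164.

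\bibitem[Kim et~al.(2025)]{kim}
Kim, S., Oh, J., Ko, H., Park, J. and Lee, J. (2025). Bayesian bootstrap based Gaussian copula model for mixed data with high missing rates. arXiv:2507.06785.

\bibitem[Lo(1987)]{lo}
Lo, A.~Y. (1987). A large sample study of the Bayesian bootstrap. \emph{Annals of Statistics} 15, 360--375.

\bibitem[Massart(1990)]{massart}
Massart, P. (1990). The tight constant in the Dvoretzky--Kiefer--Wolfowitz inequality. \emph{Annals of Probability} 18, 1269--1283.

\bibitem[Ray and van~der Vaart(2020)]{ray}
Ray, K. and van der Vaart, A. (2020). On the Bernstein--von Mises theorem for the Dirichlet process. arXiv:2008.01130.

\bibitem[Reeve(2024)]{reeve}
Reeve, H.~W.~J. (2024). A short proof of the Dvoretzky--Kiefer--Wolfowitz--Massart inequality. arXiv:2403.16651.

\bibitem[Rubin(1981)]{rubin}
Rubin, D.~B. (1981). The Bayesian bootstrap. \emph{Annals of Statistics} 9, 130--134.

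\end{thebibliography}

\end{document}
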